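# Hiding the Blinded Histogram: Optimal Padding for Multiparty Reach and Frequency

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose that $n$ encrypted records, at most $p$ per user, must be grouped by user in order to estimate reach and the frequency histogram. A blinded join does this but exposes the group sizes, so a worker who cannot read the records appends extra ones to make the sizes differentially private. We determine how many are needed when the worker forwards every record and may append arbitrary affine functions of the encrypted identifiers, including dummies and copies. Let $\epsilon\le1$, $\delta\le\epsilon^2/100$, and $L=\ln(1/\delta)/\epsilon$. For user-level privacy, the optimal expected number of extra records is $\Theta(\min\{Lp^2,\sqrt{Lnp}+Lp\})$. Thus the quadratic padding of Ghazi et al. (PoPETs 2022) has optimal order for $n\ge Lp^3$, and is beaten by a polynomial factor for large $p$. For hiding any $\Delta$ records, the optimum is $\min\{\Delta Lp^2,(\Delta L)^{1/3}n^{2/3}+\Delta L\}$ up to factors polylogarithmic in $\Delta/\delta$. The upper bounds come from a new scheme that copies records in heavy-tailed bursts.

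**Keywords:** reach, frequency histogram, blinded join, padding, differential privacy, lower bounds

## 1 Introduction

An advertiser whose campaign runs on several publishers wants to know its *reach*, the number of distinct users who saw it, and its *frequency histogram*, which says how many saw it once, twice, and so on. Both require bringing together the records that different publishers hold about one user.

Ghazi et al. [9] do this with a *blinded join*. Workers shuffle the encrypted records and turn their identifiers into pseudonyms, and an aggregator groups equal pseudonyms. The aggregator thereby learns the multiset of group sizes, called the *blinded histogram*. This is sensitive: if only one user could have been seen by seventeen publishers, a group of size seventeen reveals her presence.

The remedy in [9] is to append about $L=\ln(1/\delta)/\epsilon$ dummy groups of every size up to the number $p$ of publishers. This takes $\Theta(Lp^2)$ records per worker. In the main experiment of [9], noise of all kinds raises the CPU time by about 80%. If no cap on a user's records is known beyond their total number $n$, the bound becomes $Ln^2$. Similar quadratic padding appears in protocols for sparse histograms [3, 15].

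Ghazi et al. ask what could be saved by relaxing the privacy parameters of the internal leakage, or by allowing more interaction. Behind both questions is a more basic one: how much padding does a private join need?

We answer it for workers that forward all $n$ records to a single join and append any random list of affine functions of the identifiers. These are the operations that additively homomorphic encryption offers. Throughout, $2\le p\le n$, $0<\epsilon\le1$, and $0<\delta\le\epsilon^2/100$.

**Hiding a user.** The optimal expected number of extra records is, up to absolute constants,
$$F_{\rm user}=\min\{Lp^2,\ \sqrt{Lnp}+Lp\}.\tag{1}$$
For fixed $L$, the padding is $o(n)$ whenever $p=o(n)$, where the previous bound required $p=o(\sqrt n)$. With no cap it is $\Theta(Ln)$. Formula (1) also gives the order of the saving from any relaxation of $(\epsilon,\delta)$ within our range.

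**Hiding any $\Delta$ records.** For $1\le\Delta\le n$, the optimum is
$$F_{\rm rec}=\min\{\Delta Lp^2,\ (\Delta L)^{1/3}n^{2/3}+\Delta L\}\tag{2}$$
up to a factor $O(\ln^7(\Delta/\delta))$. The case $\Delta=n/p$ hides the whole list of one of $p$ equally large publishers. The case $\Delta=n$ makes all inputs $(\epsilon,\delta)$-indistinguishable with $(n/\epsilon)\cdot\mathrm{polylog}(n/\delta)$ extra records.

**Reading records.** Suppose the worker may also read records adaptively at unit cost, for instance by querying their publishers. For $p\ge3$ and $\Delta L\le n/5$, the lower bound (2) still holds. So does the user-level bound $\Omega(Lp^2)$ when $p\ge3$ and $n\ge Lp^3$.

We also give a protocol for $w$ honest-but-curious workers of whom all but one may collude, with encryption and joining treated as ideal primitives. If $n$ exceeds a constant times $Lpw^2\ln^2(w/\delta)$, it joins $n+O(wF_{\rm user})$ records in expectation. All our results are asymptotic, and the constants in the upper bounds are large.

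### 1.1 Technical Overview

Dummies are needed at every size because a true size is displayed exactly. Copying records blurs the sizes, so that one family of dummies can cover a range of them. If each record is copied once with probability $\gamma$, a group of size $k$ is blurred by only $\sqrt{\gamma k}$. One burst of about $\gamma k$ copies, of random length, has the same cost and blurs it by $\gamma k$.

The worker does not know $k$, so we use bursts of all dyadic widths at rates that follow a power law. At the largest scale, copies cost $\gamma n$, and about $1/\gamma$ families of dummies cost $Lp$ each. Balancing gives $\sqrt{Lnp}$. With exponent $2/3$ in the power law, the costs of the smaller scales decay geometrically.

A blurred size still carries information at every resolution, and a group may receive no wide burst at all. To handle both without logarithmic losses, we write the law of a blurred size *exactly* as a mixture of linear densities on dyadic intervals. The weight on short intervals decays quadratically, which is fast enough to pay for their greater number.

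For the lower bounds, we plant about $L$ users of a given size among many singletons. A worker who does not know their positions cannot enlarge most of their groups by much. Privacy then forces groups of nearly that size to appear without the planted users. A dimension argument shows that affine combinations, despite possible cancellations, find planted users essentially no better than plain copies do.

### 1.2 Related Work and Alternatives

**Dummies and duplication.** The closest work is that of Bell et al. [3], from whom we take the idea of duplicating ciphertexts. They protect a single record, using dummies for sizes up to a threshold $K$ and negative binomial duplication above it. The costs $O(LK^2)$ and $O(nL/K)$ balance at $O(Ln^{2/3})$, and they reduce the concrete cost with further "blanket" dummies. Our lower bound shows that the exponent $2/3$ is optimal in our model. Our upper bound improves the dependence of this term on $1/\epsilon$ to a cube root, at the price of logarithmic factors. We know of no earlier lower bounds of the form (1) or (2).

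**Privacy tools.** Negative binomial noise for private counting is analyzed in [10]. Writing a message distribution as a mixture in order to hide it is the idea behind the privacy blanket [2]. The cost of one-sided noise, which underlies Lemma 5, is studied in [5]. Heavy-tailed variables have long been used in sketching [12].

**Private leakage.** Differentially private leakage in secure computation is studied in [6, 11, 14]. Central mechanisms for anonymized histograms [4, 13, 16] read the group sizes, which our worker cannot do.

**Secure sorting.** Records can be grouped with no leakage by a secure computation on all of them, as in [1]. Such protocols lie outside our model, and our lower bounds do not apply to them.

### 1.3 Organization

Section 2 defines the model, Section 3 the padding scheme, and Section 4 the protocol. Sections 5–7 state their security, privacy, and efficiency. Section 8 gives the lower bounds and Section 9 some open questions. Proofs are in Appendices A–C.

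## 2 Preliminaries

**Definition 1** (Closeness [7, 8])**.** Two distributions are *$(\epsilon,\delta)$-close* if the probability of any event under either is at most $e^\epsilon$ times its probability under the other, plus $\delta$.

Closeness survives post-processing, and its parameters add over independent components. The ends of a chain of $r$ close pairs are $(r\epsilon,\ \delta(e^{r\epsilon}-1)/(e^\epsilon-1))$-close.

Fix an infinite field $\mathbb F$. We model hashed user identifiers as distinct indeterminates over $\mathbb F$. An *input* is a list $x$ of $n$ slots, each holding an identifier or the *blank* $0$, in which no identifier occurs more than $p$ times. Blanks let publishers submit lists of fixed length.

Two inputs are *user-neighbors* if one results from the other by blanking all occurrences of one identifier. They are *$\Delta$-neighbors* if they differ in at most $\Delta$ slots.

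**Definition 2** (Padding scheme)**.** A *padding scheme* samples, independently of $x$, a finite list of affine forms $a_0+\sum_i a_ix_i$ over $\mathbb F$, and appends their values to $x$. The appended records are its *extras*, and its *overhead* is their expected number.

A *group* consists of all records with a given nonzero value. The *blinded histogram* of the padded list is its number of blanks together with the multiset of its group sizes. The scheme is *$(\epsilon,\delta)$-DP* for a neighbor relation if neighboring inputs give $(\epsilon,\delta)$-close blinded histograms.

The form $x_i$ is a copy, and a fresh nonzero constant repeated $k$ times is a dummy group of size $k$. Moving an identifier to different slots takes two user-neighbor steps. So user-level privacy also covers, up to constants, a sketch register shared by several users.

| Notation | Meaning |
|---|---|
| $n$; $p$; $w$ | slots; cap on records per user; workers |
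| $L$ | $\ln(1/\delta)/\epsilon$ |
| $(\epsilon_0,\delta_0)$ | working privacy parameters |
| $\Lambda$; $L_0$; $\nu$ | $\ln(1/\delta_0)$; $\Lambda/\epsilon_0$; $\lceil8\Lambda\rceil$ |
| $h$; $h^*$ | burst width; largest width |
| $1/s_h$ | probability that a record gets a burst of width $h$ |
| $T_\ell$ | noise level on intervals of length $\ell$ |
| $\bar k$; $b$ | largest true size covered by dummies; sensitivity of the blank count |

**Table 1.** Notation. Sums over $h$, $g$, and $\ell$ range over powers of two up to $h^*$.

## 3 BurstPad Scheme

**Bursts.** A *burst of width $h$* consists of $U_1+U_2+U_3$ copies of a record, where the $U_i$ are independent and uniform on $\{0,\dots,h-1\}$.

**Ramps.** A *dyadic interval* of length $\ell$ is a set $\{y-\ell,\dots,y-1\}$, where $\ell$ is a power of two and $y$ is a positive multiple of $\ell$. If $\ell\ge2$, its two *ramps* are the distributions on it with masses proportional to $i-(y-\ell)$ and to $y-1-i$. If $\ell=1$, its only ramp is the point mass. Every nonnegative affine function on the interval is a nonnegative combination of its ramps.

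We use the ramps with $\ell\le h^*$ and $y\le8\bar kh^*$. Such a ramp $a$ has noise scale
$$t_a=T_\ell\cdot\min\{1,(s_\ell/y)^{9/4}\}.$$
Let $\mathrm{NB}(\nu,t)$ be the law of a sum of $\nu$ independent geometric variables on $\{0,1,\dots\}$, each of mean $t$.

**Algorithm 1** BurstPad.

1. Sample an integer $Y$ with $\Pr[Y=j]\propto e^{-\epsilon_0|j|/b}$. Append $\max\{0,\lceil bL_0\rceil+Y\}$ blanks.
2. For each record now present and each width $2\le h\le h^*$, independently with probability $1/s_h$, append a burst of width $h$ of that record.
3. For each ramp $a$, sample $Z_a\sim\mathrm{NB}(\nu,t_a)$. Append $Z_a$ dummy groups, with sizes drawn independently from $a$. A size of zero appends nothing.

**Parameters.** We use two settings. The absolute constants $C_0,C_1,C_2$ are sufficiently large, and $C_2$ is chosen after $C_1$.

*User setting.* Let $\epsilon_0=\epsilon/2$, $\delta_0=\delta/6$, $b=\bar k=p$, and
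$$s_1=\min\{p,\ 4(n/L_0+p)^{1/3}\},\qquad s_h=s_1h^{2/3},\qquad T_h=C_0/\epsilon_0.$$
Let $h^*$ be the least power of two with $s_{h^*}\ge p$.

*Record setting.* Let $\epsilon_0=\epsilon/(4\Delta)$, $\delta_0=\delta/(36\Delta)$, and $b=1$. Let $h^*$ be the least power of two that is at least $C_1/\epsilon_0$, let $J=1+\log_2h^*$, and let
$$\gamma=\min\Big\{\frac1J,\Big(\frac{\Lambda^4}{\epsilon_0n}\Big)^{1/3}\Big\},\quad s_h=\frac h\gamma,\quad T_h=\frac{C_2\Lambda^3h^*}{h},\quad \bar k=\lceil C_1\Lambda s_{h^*}\rceil.$$

Both settings satisfy
$$\sum_{h\ge1}h/s_h\le1.\tag{3}$$
In the record setting, the sum is $J\gamma$. In the user setting, $h^*\le2(p/s_1)^{3/2}$ gives
$$\sum_h h^{1/3}\le8\sqrt{p/s_1}.\tag{4}$$
If $s_1=p$, then $h^*=1$ and (3) is immediate. Otherwise (4) gives
$$\sum_h h/s_h\le\sqrt{L_0p/(n+L_0p)}\le1.\tag{5}$$

## 4 MPC Protocol

### 4.1 Basic Primitives

We treat encrypted records as ideal sealed envelopes, each holding an identifier and a nonnegative count. A worker can create, copy, shuffle, and reseal envelopes, and can make a copy with count zero. Resealed envelopes cannot be linked to earlier ones.

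An ideal *join* shows the aggregator which envelopes are blank and which have equal identifiers, and nothing else. An ideal *tally* sums the counts in each group and releases only noisy statistics of the sums. In [9], operations of this kind are built from threshold ElGamal encryption and the Pohlig–Hellman cipher. Our theorems about the protocol concern the ideal primitives.

### 4.2 Protocol Description

**Creation.** Each publisher seals its (identifier, count) pairs and fills its list with blanks to a fixed public length. The lengths sum to $n$.

**Setup.** The concatenated list passes through workers $1,\dots,w$. Each runs BurstPad in the user setting with parameters $(n,2p,\epsilon,\delta)$, then reseals and shuffles the list. Blanks and extras have count zero.

**Aggregation.** The final list is joined.

**Estimation.** The tally computes the number of groups with positive sum. For a public cap $f_{\max}$, it also computes how many have sum $1,2,\dots,f_{\max}-1$, and at least $f_{\max}$. It releases these numbers with independent discrete Laplace noise of scale $2/\epsilon_{\rm out}$.

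## 5 Security Property

**Theorem 1.** *Fix a worker $j$. Up to the end of Aggregation, the joint view of the aggregator and all other honest-but-curious workers can be simulated exactly from the coins of workers $1,\dots,j-1$ and the blinded histogram of the list that worker $j$ outputs.*

The proof is in Appendix B.

## 6 Privacy Guarantee

**Theorem 2.** *BurstPad is $(\epsilon,\delta)$-DP for user-neighbors in the user setting, and for $\Delta$-neighbors in the record setting. The first guarantee holds for lists of any length, provided the blanked identifier occurs at most $p$ times.*

**Theorem 3.** *There is an absolute constant $C$ such that the following holds if $n\ge CLpw^2\ln^2(w/\delta)$. In the protocol of Section 4, the view of the aggregator and any $w-1$ honest-but-curious workers, including the output, is $(\epsilon+\epsilon_{\rm out},2\delta)$-DP for user-neighbors. Each released number has root mean squared error $O(1/\epsilon_{\rm out})$. The expected number of joined records is $n+O(wF_{\rm user})$.*

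Theorem 2 is proved in Appendix A and Theorem 3 in Appendix B.

## 7 Efficiency

**Theorem 4.** *In the user setting, BurstPad has overhead $O(F_{\rm user})$. With a suitable choice of setting and parameters, it is $(\epsilon,\delta)$-DP for $\Delta$-neighbors with overhead $O(F_{\rm rec}\ln^7(\Delta/\delta))$.*

The proof is in Appendix B. Table 2 shows the three user-level regimes. In the first, padding by dummies alone already has optimal order.

| Range of $p$ | Dummies alone [9] | Optimal overhead |
|---|---|---|
| $p\le(n/L)^{1/3}$ | $\Theta(Lp^2)$ | $\Theta(Lp^2)$ |
| $(n/L)^{1/3}\le p\le n/L$ | $\Theta(Lp^2)$ | $\Theta(\sqrt{Lnp})$ |
| $p\ge n/L$ | $\Theta(Lp^2)$ | $\Theta(Lp)$ |

**Table 2.** Extra records for user-level privacy.

## 8 Lower Bounds

**Theorem 5.** *Every $(\epsilon,\delta)$-DP padding scheme has overhead*

*(a) $\Omega(F_{\rm user})$ for user-neighbors;*

*(b) $\Omega(F_{\rm rec})$ for $\Delta$-neighbors.*

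The hard inputs for (a) consist of $p$ lists in which each user occurs at most once per list, as when $p$ publishers each submit a set.

A *probing scheme* may adaptively read slots of $x$ before choosing its forms. Its *cost* is the number of reads plus the number of extras. The cost is public, so privacy is required of the pair (cost, blinded histogram). The overhead is the largest expected cost over all inputs.

**Theorem 6.** *Let $p\ge3$. Every $(\epsilon,\delta)$-DP probing scheme has overhead*

*(a) $\Omega(\min\{Lp^2,L^{1/3}n^{2/3}\})$ for user-neighbors, if $L\le n/5$;*

*(b) $\Omega(F_{\rm rec})$ for $\Delta$-neighbors, if $\Delta L\le n/5$.*

Both theorems are proved in Appendix C.

## 9 Conclusions & Future Work

We have determined the padding needed for one blinded join, up to constants for user-level privacy and up to logarithmic factors for $\Delta$ records.

The logarithmic gap for $\Delta$ records remains open. So does the user-level optimum for probing schemes with large $p$, and the optimum for protocols that use several joins. We have not optimized constants or implemented BurstPad, and we do not treat malicious workers.

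## A Privacy Proof

### A.1 Privacy Primitives

For a nonnegative combination $Q$ of ramps, define
$$\|Q\|=\min\Big\{\sum_a\omega_a/t_a:\ Q=\sum_a\omega_aa,\ \omega\ge0\Big\}.$$
This quantity is homogeneous and subadditive. For a distribution $Q$ on sizes, let $\mathcal D(Q)$ be the law of the multiset of dummy sizes together with one independent sample from $Q$. Zeros are discarded.

**Lemma 1.** *Let $Q=A+B$ and $Q'=A+B'$ be distributions with $\|A\|\le1/32$ and $\|B\|,\|B'\|\le\epsilon_0/32$. Then $\mathcal D(Q)$ and $\mathcal D(Q')$ are $(\epsilon_0,2\delta_0)$-close.*

*Proof.* For $Z\sim\mathrm{NB}(\nu,t)$, let
$$R(z)=\frac{\Pr[Z=z-1]}{\Pr[Z=z]}=\Big(1+\frac1t\Big)\frac z{z+\nu-1}.$$
Then $0\le R\le1+1/t$. We claim that $\Pr[R(Z)<1-8/t]\le\delta_0$.

Each geometric summand of $Z$ is at least $j$ with probability $(t/(1+t))^j\ge1-j/(1+t)$. Taking $j=\lfloor(t+1)/2\rfloor$ shows that it is at least $(t-1)/2$ with probability at least $1/2$. By Hoeffding's inequality, at least $\nu/4$ summands are this large, except with probability $e^{-\nu/8}\le\delta_0$. In that case $Z+\nu-1\ge\nu t/8$, and so $R(Z)\ge1-\nu/(Z+\nu-1)\ge1-8/t$. This proves the claim.

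Fix optimal weight vectors $\alpha,\beta,\beta'$ for $A,B,B'$. For any weight vector $\omega\ge0$, write $|\omega|=\sum_a\omega_a$ and $\langle\omega\rangle=\sum_a\omega_a/t_a$, and let
$$\rho_\omega=\sum_a\omega_aR_a(Z_a),\qquad \xi_\omega=\sum_a\omega_a\mathbf 1[R_a(Z_a)<1-8/t_a].$$
Then $\mathbb E\xi_\omega\le|\omega|\delta_0$ and
$$|\omega|-8\langle\omega\rangle-\xi_\omega\le\rho_\omega\le|\omega|+\langle\omega\rangle.$$

Take $\omega=\alpha+\beta$ and $\omega'=\alpha+\beta'$. Incrementing one coordinate of $(Z_a)$, chosen according to $\omega$, gives a law with density $\rho_\omega$ relative to that of $(Z_a)$. Drawing the sizes from the ramps turns this law into $\mathcal D(Q)$. The same holds for $\omega'$ and $\mathcal D(Q')$.

Let $\eta=\epsilon_0/32$. Since $|\beta|=|\beta'|$, we have
$$\rho_{\omega'}-\rho_\omega=\rho_{\beta'}-\rho_\beta\le9\eta+\xi_\omega.$$
Since $\langle\omega\rangle\le1/16$, we also have $\rho_\omega+\xi_\omega\ge1/2$. Together these give
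$$\rho_{\omega'}\le(1+18\eta)\rho_\omega+2\xi_\omega.$$
Integrating over an event proves one direction of closeness. The other is symmetric. □

### A.2 Properties of the Bursts

Let $\mathrm{Tri}(x,h)$ be the law of $x+U_1+U_2$, with $U_1,U_2$ independent and uniform on $\{0,\dots,h-1\}$.

**Lemma 2.** *For integers $x\ge0$ and widths $h\le h^*$ with $x+2h\le8\bar kh^*$,*
$$\|\mathrm{Tri}(x,h)\|\le\frac{42}{T_h}\max\Big\{1,\frac{x+2h}{s_h}\Big\}^3.$$

*Proof.* The mass function is $f(i)=\max\{0,h-|i-c|\}/h^2$, where $c=x+h-1$. It is $h^{-2}$-Lipschitz and has kinks at $c$ and $c\pm h$.

For a dyadic interval $I$ of length at most $h$, define an affine function $f_I$ on $I$ as follows. If $I$ contains $c-h$ or $c+h$, then $f_I=0$. Otherwise $f_I$ interpolates $f$ at the endpoints of $I$. In the latter case $f$ is concave on $I$, so $0\le f_I\le f$ in both cases. On singletons, $f_I=f$.

If $I'$ is a half of $I$, then $f_{I'}\ge f_I$ on $I'$. Indeed, either $f_I=0$, or $f_{I'}=f\ge f_I$ at both endpoints of $I'$. Hence $f$ is a sum of nonnegative affine pieces: the functions $f_I$ with $|I|=h$, and the differences $f_{I'}-f_I$ on the shorter intervals $I'$.

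A difference on an interval of length $\ell$ vanishes unless the parent interval contains a kink. There are at most three such parents, and on each of them $f-f_I\le2\ell/h^2$. So the pieces of length $\ell$ have total mass at most $12(\ell/h)^2$. This bound also holds for $\ell=h$.

Expand the pieces into ramps. Every ramp with positive weight has $y\le x+2h$, because its support lies in that of $f$. For such a ramp of length $\ell$, in both settings,
$$\frac1{t_a}\le\frac1{T_h}\Big(\frac h\ell\Big)^{3/2}\max\Big\{1,\frac{x+2h}{s_h}\Big\}^{9/4}.$$
The exponent of $h/\ell$ is exactly $3/2$ in the user setting and can be taken to be $5/4$ in the record setting. Finally, $12\sum_{\ell\le h}(\ell/h)^{1/2}<42$. □

Consider a group of $k$ records, and let $X_k$ be its size after Step 2, with law $Q_k$. Let $N_h\sim\mathrm{Bin}(k,1/s_h)$ count its bursts of width $h\ge2$. Let $H$ be its largest burst width, with $H=1$ if it has no burst. Put
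$$V=\max\Big\{1,\ \frac3{s_H}\Big(k+\sum_{h\ge2}hN_h\Big)\Big\}.$$

For $k\ge1$, every value of $X_k$ that is possible given the counts $N_h$ is at most $Vs_H-2$. Condition on everything except two of the uniforms in one widest burst. Then $X_k$ has a law $\mathrm{Tri}(x,H)$ with
$$x+2H\le Vs_H.\tag{6}$$
If $H=1$, this law is the point mass at $k$. Also $X_k\le6kh^*$ always, so the range condition of Lemma 2 holds for groups of at most $\bar k$ records.

**Lemma 3.** $\mathbb E V^3=O((1+k/s_{h^*})^3)$.

*Proof.* Let $\lambda_h=k/s_h$. A binomial variable of mean $\lambda$ has $L^3$ norm at most $\lambda+1$.

Given $H=h$, the counts $N_g$ with $g<h$ keep their laws, and those with $g>h$ vanish. If $h\ge2$, then $N_h$ is stochastically dominated by $1+\mathrm{Bin}(k,1/s_h)$. By (3), the conditional $L^3$ norm of $(k+\sum_ggN_g)/s_h$ is therefore at most
$$\lambda_h+\sum_{g\le h}\frac{g(\lambda_g+2)}{s_h}\le\lambda_h+\lambda_h\sum_g\frac g{s_g}+\frac{4h}{s_h}\le2\lambda_h+4.$$
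So $\mathbb E[V^3\mid H=h]\le13^3(1+\lambda_h)^3$.

The case $H=h^*$ contributes at most the claimed bound. For $h<h^*$, the event $H=h$ requires $N_{2h}=0$, which has probability at most $e^{-\lambda_h/2}$. Thus $h=1<h^*$ contributes $O(1)$.

For $2\le h<h^*$, the event also requires $N_h\ge1$, so $\Pr[H=h]\le\lambda_he^{-\lambda_h/2}$. The $\lambda_h$ form a geometric sequence with ratio $2^{-2/3}$ or $1/2$. Hence $\sum_h\lambda_h(1+\lambda_h)^3e^{-\lambda_h/2}=O(1)$. □

### A.3 Proof of Theorem 2 for User-Neighbors

For a fixed input, the blank count and the multiset of group sizes are independent. We treat them separately.

Neighbors differ by at most $b$ in their numbers of blanks. Without the maximum in Step 1, the resulting counts would be $(\epsilon_0,0)$-close. The maximum matters with probability at most $\delta_0$, and Step 2 is post-processing. So the blank counts are $(\epsilon_0,4\delta_0)$-close. This argument applies in both settings.

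Suppose the blanked identifier has $k\le p$ records. All other groups contribute the same independent multiset under both inputs, so it remains to compare $\mathcal D(Q_k)$ with $\mathcal D(Q_0)$.

Since $k\le s_{h^*}$, inequality (6) and Lemmas 2 and 3 give $\|Q_k\|=O(\epsilon_0/C_0)$. The point mass $Q_0$ is a ramp, so $\|Q_0\|\le\epsilon_0/C_0$. For large $C_0$, Lemma 1 with $A=0$ gives $(\epsilon_0,2\delta_0)$-closeness.

The totals are $(2\epsilon_0,6\delta_0)=(\epsilon,\delta)$. Nothing here depended on the length of the list or on the other groups. □

### A.4 Proof of Theorem 2 for $\Delta$-Neighbors

We show that $\mathcal D(Q_k)$ and $\mathcal D(Q_{k+1})$ are $(\epsilon_0,2\delta_0)$-close for every $k\ge0$. With the blank count, blanking one slot is then $(2\epsilon_0,6\delta_0)$-DP. Two $\Delta$-neighbors are linked by at most $2\Delta$ such steps, and so are $(\epsilon,\ 12e\Delta\delta_0)$-close, which suffices.

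Write $X_{k+1}=X_k+W$, where $W$ counts the new record and its copies. Let $G$ be the largest width among the new record's bursts, or $1$ if it has none. The pair $(W,G)$ is independent of the old records' bursts. We have $W\le6G$, and $\mathbb EG\le2$ by (3).

**Case $k<\bar k$.** We decompose $Q_k=A+B$ and $Q_{k+1}=A+B'$.

On the event $G<H$, condition on everything except the three uniforms in one widest old burst. For some $x$, the two conditional laws are
$$\frac1H\sum_{i=0}^{H-1}\mathrm{Tri}(x+i,H)\qquad\text{and}\qquad\frac1H\sum_{i=W}^{W+H-1}\mathrm{Tri}(x+i,H).$$
Put their common terms in $A$, and the remaining terms in $B$ and $B'$ respectively. By (6) and (3), each term has $x+i+2H\le Vs_H+6G\le7Vs_H$. Its norm is thus $O(HV^3/T_1)$ by Lemma 2, since $T_H=T_1/H$. The remaining terms have mass at most $6G/H$ on each side, so their norm is $O(GV^3/T_1)$.

On the event $G\ge H$, put the law of $X_k$ in $B$ and that of $X_{k+1}$ in $B'$. The first has norm $O(HV^3/T_1)$ by (6), and this also holds for $k=0$. For the second, leave free two uniforms in the new record's widest burst. This gives laws $\mathrm{Tri}(x',G)$ with $x'+2G\le Vs_H+6G\le7Vs_G$, which are point masses if $G=1$. Both norms are therefore $O(GV^3/T_1)$.

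Now average. The variables $G$ and $V$ are independent, $\mathbb EV^3=O(C_1^3\Lambda^3)$ by Lemma 3, and $T_1=C_2\Lambda^3h^*$. Hence
$$\|A\|=O(C_1^3/C_2),\qquad\|B\|,\|B'\|=O\big(C_1^3/(C_2h^*)\big).$$
Since $h^*\ge1/\epsilon_0$, Lemma 1 applies for large $C_2$.

**Case $k\ge\bar k$.** We show that $Q_k$ and $Q_{k+1}$ are themselves close. Write $h=h^*$. By the Chernoff bound, $N_h\ge C_1\Lambda/2$ except with probability $\delta_0$.

Condition on such a value of $N_h$ and on the narrower old bursts. Up to a shift, $X_k$ is a sum $S$ of $q=3N_h$ uniforms on $\{0,\dots,h-1\}$. Let $M=q(h-1)$. The mass function $f$ of $S$ is log-concave, symmetric about $M/2$, and at most $1/h$.

Each uniform is at most $(h-1)/8$ with probability at least $1/8$, so $\Pr[S\le M/8]\ge8^{-q}$. As $f$ is nondecreasing on its left half,
$$f(\lfloor M/8\rfloor)\ge8^{-q}/(qh)\ge16^{-q}/h.$$
By concavity, the increments of $\ln f$ from $M/4$ onward are at most $q\ln16/(M/8)\le45/h$. By symmetry, $\ln f$ is $(45/h)$-Lipschitz on $[M/4,3M/4]$.

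For large $C_1$ we have $W\le6h\le M/16$. So for $i\in[3M/8,5M/8]$, the ratio $\Pr[S+W=i]/f(i)$ lies between $\mathbb Ee^{-45W/h}$ and $\mathbb Ee^{45W/h}$. Since $W/h\le6$ and $\mathbb EW\le12$, both bounds are $1+O(1/h)$. They lie in $[e^{-\epsilon_0},e^{\epsilon_0}]$ for large $C_1$.

By Hoeffding's inequality, each of $S$ and $S+W$ leaves $[3M/8,5M/8]$ with probability at most $2e^{-q/128}\le\delta_0$. This proves $(\epsilon_0,2\delta_0)$-closeness. □

## B Efficiency and Protocol Proofs

*Proof of Theorem 4.* Let $\sigma=\sum_{h\ge2}h/s_h\le1$. In expectation, Step 1 appends $O(bL_0)$ records and Step 2 appends $O(\sigma(n+bL_0))$.

For Step 3, the ramps of length $\ell$ cost at most
$$2\nu T_\ell\sum_{j\ge1}j\ell\,\min\{1,(s_\ell/(j\ell))^{9/4}\}=O(\nu T_\ell s_\ell^2/\ell),$$
using $s_\ell\ge\ell$ and $9/4>2$.

In the user setting, (4) bounds the cost of Step 3 by
$$O\big(L_0\sqrt{ps_1^3}\big)=O\big(\min\{L_0p^2,\sqrt{L_0p(n+L_0p)}\}\big)=O(F_{\rm user}).$$
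If $s_1=p$, Step 2 appends nothing. Otherwise the second term of this minimum is the smaller up to a constant, and (5) gives the same bound for Step 2. Step 1 costs $O(Lp)$.

In the record setting, $\Lambda=O(\ln(\Delta/\delta))$, and $J=O(\Lambda)$ because $\delta\le\epsilon$. The overhead is
$$O\Big(L_0+J\gamma n+\frac{J\Lambda^4}{\epsilon_0\gamma^2}\Big)=O\Big(\Lambda^7\big(\epsilon_0^{-1/3}n^{2/3}+\epsilon_0^{-1}\big)\Big).$$
This matches the second term of (2) within the stated factor.

For the first term, note that $\Delta$-neighbors are linked by at most $4\Delta$ user-neighbor steps: blank the affected users and then reinsert them. So the user setting with parameters $(\epsilon/(4\Delta),\delta/(12\Delta))$ suffices. Its overhead is $O(\Delta p^2\ln(\Delta/\delta)/\epsilon)$. □

*Proof of Theorem 1.* Envelopes reveal only list lengths. The lengths before worker $j$ are determined by $n$ and the earlier coins.

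After the shuffle of worker $j$, the pattern of blanks and equal identifiers is uniform among the patterns with the given blinded histogram. The simulator samples such a pattern and runs the later workers on it with fresh coins. This produces the remaining lengths and the output of the join. □

*Proof of Theorem 3.* Let $j$ be the worker outside the coalition, and fix user-neighbors $x,x'$.

Suppose the affected user has at most $2p$ records when some worker receives the list. If $h^*=1$, the worker adds none. Otherwise $h^*\le\sigma s_{h^*}\le4\sigma p$, and the user gains a sum of independent variables in $[0,3h^*]$ with mean at most $3\sigma p$. By the Chernoff bound, the gain is at most
$$6\sigma p+3h^*\ln(w/\delta)\le18\sigma p\ln(w/\delta),$$
except with probability $\delta/w$.

By (5), $\sigma=O(\sqrt{Lp/n})$, so for large $C$ this gain is at most $p/w$. Hence the user has at most $2p$ records on reaching worker $j$, except with probability $\delta$ over the earlier coins.

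Fix earlier coins for which this holds. Copies of blanks are blanks, so the lists that reach worker $j$ under $x$ and $x'$ are again user-neighbors. Theorems 1 and 2 now show that the view up to the end of Aggregation is $(\epsilon,2\delta)$-DP.

Extras have count zero, so the tallied numbers are the true ones and do not depend on the padding. Their $\ell_1$ sensitivity is $2$. This gives the stated privacy and error.

Finally, a worker turns a list of expected length $n'$ into one of expected length at most $(1+3\sigma/2)n'+O(F_{\rm user})$. Since $w\sigma=O(1)$ and $\sigma n=O(F_{\rm user})$, the final expected length is $n+O(wF_{\rm user})$. □

## C Lower Bound Proofs

Let $D$ be the overhead. It is positive, since the unpadded histogram is not private. Let $r=\lfloor L/4\rfloor$, so that $r\ge\max\{1,L/8\}$. Our assumption on $\delta$ gives $\delta e^{\epsilon r}/\epsilon\le\delta^{3/4}/\epsilon\le1/8$. So for inputs $x,x'$ linked by at most $r$ neighbor steps, and any observable event $E$,
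$$\Pr_x[E]\le e^r\Pr_{x'}[E]+1/8.\tag{7}$$
This also holds for coupled random inputs.

### C.1 Planted Inputs

Arrange the slots into $K\le p$ rows of length $m=\lfloor n/K\rfloor\ge n/(2K)$, with any remaining slots left outside. For $s\le m/2$ *planted users*, reserve one slot per user in each row. The reserved slots are distinct, uniformly random, and independent across rows.

A planted user of multiplicity $k$ occupies her reserved slots in the first $k$ rows, and her other reserved slots are blank. Every unreserved slot holds its own unique identifier.

Say that an extra *hits* a user if its value equals her identifier. Let $c>0$ be a sufficiently small absolute constant.

**Lemma 4.** *Run a probing scheme on a planted input, and let $\mathcal S$ be a set of planted users. Let $N$ be the number of users in $\mathcal S$ that are hit if the cost is at most $16cm$, and let $N=0$ otherwise. Then $N$ is stochastically dominated by a binomial variable of mean at most $64c|\mathcal S|$.*

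*Proof.* Let $R$ be the set of slots occupied by users in $\mathcal S$. Expose the scheme's coins and all reserved slots outside $R$. Call the other slots in the rows *free*. Each row has at least $m/2$ free slots.

Expose the contents of the slots that the scheme reads, one at a time. Stop if its cost exceeds $16cm$. Otherwise its forms are now fixed. Restrict their coefficient vectors to the free, unread slots, and let $\mathcal W$ be the span of the restrictions. Choose a set $I$ of $\dim\mathcal W$ such slots onto which $\mathcal W$ projects injectively. Expose these slots one at a time as well.

We expose at most $16cm\le m/4$ free slots in total. Given the past, each lies in $R$ with probability at most $4|\mathcal S|/m$. It therefore suffices to show that $N$ is at most the number of exposed slots in $R$.

Each user in $\mathcal S$ with a read slot accounts for one such slot. Suppose $q$ other users in $\mathcal S$ are hit, and pick one hitting form for each.

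A free slot outside $R$ holds a unique identifier, so it has coefficient zero in these forms. Their restrictions are thus supported on $R$. They are also linearly independent: summing the coefficients of the $i$th form over the slots of the $j$th user gives $\mathbf 1[i=j]$.

So they span a $q$-dimensional subspace of $\mathcal W$ supported on $R$. This subspace projects injectively onto $I$, which forces $|I\cap R|\ge q$. □

A binomial variable of mean at most $\mu$ is at least $z>\mu$ with probability at most $(e\mu/z)^z$. We may therefore fix $c$ so that $64c\le1/8$ and, for every nonempty $\mathcal S$,
$$\Pr[N\ge|\mathcal S|/8]\le(512ec)^{|\mathcal S|/8}\le e^{-|\mathcal S|}/32.\tag{8}$$

### C.2 One-Sided Noise

**Lemma 5.** *A private padding scheme has $D\ge rp/2$ for user-neighbors and $D\ge r\Delta/2$ for $\Delta$-neighbors.*

*Proof.* Let $x^0$ be all blank. Let $x^1$ be a neighbor with $b$ nonblank slots, where $b=p$ or $b=\Delta$ respectively. Let $Y_0,Y_1$ be the numbers of nonblank records after padding.

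A form that is nonzero on $x^0$ has a nonzero constant term, so it is nonzero on $x^1$. Under the same coins, therefore, $Y_1\ge Y_0+b$. With $q_j=\Pr[Y_0<jb]$, privacy gives
$$q_{j+1}\le e^\epsilon\Pr[Y_1<(j+1)b]+\delta\le e^\epsilon q_j+\delta.$$
Since $q_0=0$, we get $q_r\le\delta e^{\epsilon r}/\epsilon\le1/8$. All records counted by $Y_0$ are extras, so $D\ge rb/2$. □

### C.3 User-Neighbors

**Lemma 6.** *Let $2\le K\le p$ and $m=\lfloor n/K\rfloor\ge2r$, and let $M=\lceil D/(cm)\rceil$. A padding scheme that is private for user-neighbors has $D\ge rK^2/(32M)$. The same holds for a probing scheme if $M=1$.*

*Proof.* Plant $r$ users. In the input $x^0$ they all have multiplicity $0$, and in $x^k$ they all have multiplicity $k$. The two inputs are $r$ neighbor steps apart.

For $K/2<k\le K$, let $E_k$ be the event that the cost is at most $4D$ and fewer than $r/2$ groups have size in $[k,k+M)$. This event is observable. For a padding scheme, the cost is the total length minus $n$.

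Under $x^k$, the event $E_k$ implies that more than $r/2$ planted users are each hit by at least $M$ extras. Consider the *thinned* scheme that keeps each extra independently with probability $1/M$. If $M=1$, it is the original scheme.

Fix an outcome in $E_k$. Each of those users loses all her hits with probability at most $1/e$. By Markov's inequality, more than three quarters of them do so with probability at most $4/(3e)<1/2$. Again by Markov's inequality, the thinned cost exceeds $16D/M$ with probability at most $1/4$, and $16D/M\le16cm$.

So with probability at least $1/4$, the thinned scheme has cost at most $16cm$ and hits at least $r/8$ planted users. Applying (8) to the thinned scheme gives $\Pr_{x^k}[E_k]\le e^{-r}/8$. Then (7) gives $\Pr_{x^0}[E_k]\le1/4$.

The cost exceeds $4D$ with probability at most $1/4$. Under $x^0$, therefore, the window $[k,k+M)$ contains at least $r/4$ groups in expectation.

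A group under $x^0$ has at most one original record, so each of these groups has at least $k-1\ge K/4$ extras. We can choose at least $K/(2M)$ disjoint windows. Hence
$$D\ge\frac K{2M}\cdot\frac r4\cdot\frac K4.\qquad\square$$

*Proof of Theorem 5(a).* Lemma 5 gives $D=\Omega(Lp)$. If $\lfloor n/p\rfloor<2r$, then $\sqrt{Lnp}=O(Lp)$ and we are done.

Otherwise, apply Lemma 6 with $K=p$. It gives
$$D\Big(1+\frac{2pD}{cn}\Big)\ge\frac{rp^2}{32},$$
so $D=\Omega(\min\{Lp^2,\sqrt{Lnp}\})$. The two bounds together give $\Omega(F_{\rm user})$. □

*Proof of Theorem 6(a).* Let $K=\lfloor\min\{p,\ cn/(2D),\ n/(4r)\}\rfloor$. Since $n/(4r)\ge5$, having $K<2$ forces $D=\Omega(n)$, which suffices.

Otherwise $m\ge2r$ and $M=1$, so Lemma 6 gives
$$D=\Omega(\min\{rp^2,\ rn^2/D^2,\ n^2/r\}).$$
Each of the three cases implies the claim, using $L\le n$. □

### C.4 $\Delta$-Neighbors

*Proof of Theorem 6(b).* Let $r'=r\Delta\le n/20$, and let
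$$K=\big\lfloor\min\{p,\ 2cn/D,\ \sqrt{n/(2r')}\}\big\rfloor.$$
Under our hypotheses $F_{\rm rec}=O(n)$. If $K<3$, then $D=\Omega(n)$ and we are done. So assume $K\ge3$.

Let $\mathcal K$ be the set of even integers in $[K/2,K)$, so that $K/8\le|\mathcal K|\le K/2$. The input $x^0$ has $r'$ planted users of multiplicity $k$ for every $k\in\mathcal K$. Their total number is $s=r'|\mathcal K|$. The choice of $K$ ensures that $s\le m/2$ and $4D\le16cm$.

For $k\in\mathcal K$, obtain $x^k$ from $x^0$ by raising the multiplicity of the corresponding $r'$ users to $k+1$. This takes $r$ neighbor steps. Let $E_k$ be the event that the cost is at most $4D$ and fewer than $r'/2$ groups have size exactly $k+1$.

Under $x^k$, this event requires more than half of those $r'$ users to be hit. By (8), it has probability at most $e^{-r}/8$. By (7), its probability under $x^0$ is at most $1/4$.

Now run the scheme on $x^0$. Count the groups with size in $\{k+1:k\in\mathcal K\}$, taking the count to be zero if the cost exceeds $4D$. For each $k$, at least $r'/2$ groups are counted with probability at least $1/2$. So the expected count is at least $s/4$.

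Planted users have even multiplicity in $x^0$, so their groups are counted only if they are hit. By Lemma 4, such groups contribute at most $64cs\le s/8$ in expectation. Every other counted group has at most one original record, and hence at least $K/2$ extras. Therefore
$$D\ge\frac s8\cdot\frac K2\ge\frac{r'K^2}{128}.$$
Substituting $K$ gives $D=\Omega(\min\{r'p^2,\ r'n^2/D^2,\ n\})$. Since $r'=\Theta(\Delta L)$ and $\Delta L\le n$, this yields $D=\Omega(F_{\rm rec})$. □

*Proof of Theorem 5(b).* If $p=2$ or $\Delta L>n/5$, then $F_{\rm rec}=O(\Delta L)$ and Lemma 5 applies. Otherwise apply Theorem 6(b), since a padding scheme is a probing scheme that reads nothing. □
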